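\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PO}{\mathcal{PO}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Separating Orthogonal and Biorthogonal Sign Patterns\\ via Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eschenbach, Hall, Harrell and Li asked in 1999 whether a sign pattern shared by a real matrix and its inverse transpose must be the sign pattern of an orthogonal matrix. We show that the answer is no. We give a symmetric integer counterexample of order $10$, and at least $2^{(n-10)^2}$ counterexamples without zero entries in every order $n\ge10$. We also determine how badly the implication can fail. Among such shared patterns without zero entries, the largest number of signs that must be changed to allow orthogonality is $n-\Theta(\log n)$. For an auxiliary bound we adapt a trace-regularized likelihood program from the study of random dot product graphs, whose primal and dual solutions have reciprocal entries. Our counterexamples are built from reciprocal pairs of matrices, and a classical theorem of the alternative gives both the count and the sharpness of the logarithmic term.
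\end{abstract}

\noindent\textbf{Key words.} sign pattern, orthogonal matrix, inverse transpose, biorthogonal system, conic programming, nuclear norm, antichain

\smallskip
\noindent\textbf{AMS subject classifications.} 15B35, 15B10, 15A09, 90C25

\section{Introduction}

The signs of the entries of a matrix are often known when their magnitudes are not. One then asks which properties of the matrix are compatible with those signs. For orthogonality, this problem goes back to Fiedler \cite{fiedler}.

The simplest necessary condition is that the signs permit each pair of rows, and each pair of columns, to be orthogonal. This condition examines only two lines at a time, and Waters \cite{waters} showed that it is not sufficient.

A stronger necessary condition treats all the rows at once. An orthogonal matrix equals its inverse transpose, so its sign pattern is shared by some pair $B$ and $B^{-\top}$. Geometrically, some basis of $\RR^n$ lies, vector by vector, in the same orthants as its dual basis. One might hope to straighten such a basis into an orthonormal one without leaving these orthants. Indeed, the first step $(B+B^{-\top})/2$ of Newton's iteration for the orthogonal polar factor stays inside them. Eschenbach, Hall, Harrell and Li \cite{ehhl} asked whether this necessary condition is sufficient. Hall and Rozlo\v{z}n\'ik \cite{hr} recorded the question as unanswered in 2016, and we know of no later answer.

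In this paper we answer the question in the negative and measure the gap between the two classes of patterns. For an auxiliary bound we use an idea that Wu, Palmer and DeFord \cite{wpd} developed for inference on random dot product graphs.

\subsection{Preliminaries}

A \emph{sign pattern} is a matrix $S$ with entries in $\{+1,-1,0\}$. It is \emph{full} if it has no zero entry. We write $Q(S)$ for the set of real matrices whose entries have the signs given by $S$, and use the same notation for vectors. For $n\times n$ patterns, define
\begin{align*}
\PO_n&=\{S: Q(S)\text{ contains an orthogonal matrix}\},\\
\TT_n&=\{S: Q(S)\text{ contains both }B\text{ and }B^{-\top}\text{ for some invertible }B\}.
\end{align*}
A pattern in $\PO_n$ is said to \emph{allow orthogonality}. We have $\PO_n\subseteq\TT_n$, and the question of \cite{ehhl} is whether equality always holds.

We write $\circ$ for the entrywise product and $Y^{\circ-1}$ for the entrywise reciprocal of $Y$. The operator norm is $\norm{\cdot}$. The nuclear norm $\norm{\cdot}_*$ is its dual under $\langle X,Y\rangle=\tr X^\top Y$. The letter $J$ denotes an all-ones matrix whose size is clear from context. A matrix is \emph{positive} if all its entries are positive.

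\begin{definition}
For a full $n\times n$ pattern $S$, let
\begin{itemize}
\item $\omega(S)$ be the largest order of a square submatrix of $S$ that allows orthogonality;
\item $\mu(S)$ be the largest multiplicity of the top singular value of a matrix in $Q(S)$;
\item $\delta(S)$ be the least number of entries that must be changed to turn $S$ into a member of $\PO_n$.
\end{itemize}
\end{definition}

Each of $\omega(S)$, $\mu(S)$ and $n-\delta(S)$ is at most $n$, with equality exactly when $S\in\PO_n$.

\subsection{A regularized likelihood for sign patterns}

To infer a positive semidefinite matrix of edge probabilities, Wu, Palmer and DeFord maximize a log-likelihood minus a multiple of the trace. On edges where the probability bounds are inactive, the entries of their dual solution are the negative reciprocals of the primal entries. Complementary slackness then ties the rank of one solution to the nullity of the other.

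We apply this idea to a full pattern $S$. Given a positive matrix $W$ of weights, consider
\begin{equation}\tag{REG}\label{reg}
\max_{Y\in Q(S)}\quad F_W(Y):=\sum_{i,j}W_{ij}\log(S_{ij}Y_{ij})-\norm{Y}_*.
\end{equation}
The nuclear norm of $Y$ is half the least trace of a positive semidefinite matrix with off-diagonal block $Y$ \cite{rfp}. Thus \eqref{reg}, like the program in \cite{wpd}, couples one semidefinite cone to one exponential cone for each logarithm. Here the logarithms enforce the signs. We will see that the rank of the solution detects orthogonality.

\subsection{Related work}

Johnson, Waters and Pierce \cite{jwp} proved that an orthogonal matrix of order $n$ has no positive $r\times s$ submatrix with $r+s\ge n+2$. This is the obstruction we use. Proposition~\ref{prop:barrier} is a quantitative form of it, and our contribution is to show that patterns in $\TT_n$ can violate it. Pairs $B,B^{-\top}$ with a common sign pattern were also studied by Lim and Schmidt \cite{ls}, who call them symplectic pairs.

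Most constructions of patterns in $\PO_n$ perturb a known orthogonal matrix, for example by small rotations. Curtis and Shader \cite{cs} made this systematic through the strong inner product property, and Brennan et al.\ \cite{brennan} applied that property to random patterns. We use small rotations in the same standard way.

Two other ingredients are classical. The alternative in Proposition~\ref{prop:alt} is an instance of the theorems of Gordan and Stiemke (see \cite{schrijver}), which we derive from reciprocal duality. The set systems in Section~\ref{sec:main} are antichains taken from the middle layer of the cube, as in Spencer's work on completely separating systems \cite{spencer}.

\subsection{Main contributions}

In Section~\ref{sec:dual} we derive the reciprocal relation for \eqref{reg}. A version of the program for one new row and column then shows that every full pattern allows orthogonality once its diagonal signs are left free (Corollary~\ref{cor:diag}).

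In Section~\ref{sec:main} we turn reciprocal pairs into members of $\TT_n$. This gives $\TT_n\ne\PO_n$ for every $n\ge10$, with at least $2^{(n-10)^2}$ full patterns in the difference (Theorem~\ref{thm:main}). We then show that, over full patterns in $\TT_n$, the minimum of each of $\omega$, $\mu$ and $n-\delta$ lies between $\log_2n$ and $(2+o(1))\log_2n$ (Theorem~\ref{thm:gap}).

Section~\ref{sec:example} gives an integer counterexample that can be checked by hand, independently of the rest of the paper. Section~\ref{sec:conclusions} discusses what remains open.

\section{Dual cone program}\label{sec:dual}

Up to an additive constant and a change of sign, the dual of \eqref{reg} is
\begin{equation}\tag{DREG}\label{dreg}
\max_{X\in Q(S)}\quad \sum_{i,j}W_{ij}\log(S_{ij}X_{ij})
\qquad\text{subject to: }\ \norm{X}\le1.
\end{equation}
The following proposition gives the exact relation between the two solutions. It and its corollary are proved in Appendix~\ref{app:dual}.

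\begin{proposition}\label{prop:dual}
The program \eqref{reg} has a unique solution $Y^*$. Put $X^*=W\circ(Y^*)^{\circ-1}$.
\begin{enumerate}
\item The matrix $X^*$ solves \eqref{dreg}, and $\norm{Y^*}_*=\sum_{i,j}W_{ij}$.
\item At least $\rank Y^*$ singular values of $X^*$ equal $1$. In particular, $\rank Y^*\le\mu(S)$.
\item If $U\in Q(S)$ is orthogonal and $W=U\circ U$, then $Y^*=X^*=U$.
\end{enumerate}
Hence $S\in\PO_n$ if and only if $Y^*$ is invertible for some choice of weights.
\end{proposition}

\begin{corollary}\label{cor:omega-mu}
Every full square pattern satisfies $\omega(S)\le\mu(S)$.
\end{corollary}

\subsection{Adding a row and a column}

We next apply the same duality to one new row and one new column. As with the diagonal in \cite{wpd}, the entry where they meet is left unconstrained. Call an orthogonal matrix \emph{generic} if all its minors are nonzero.

\begin{lemma}\label{lem:generic}
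A full pattern that allows orthogonality has a generic orthogonal realization.
\end{lemma}

\begin{proof}
Each minor is a real-analytic function on each of the two components of the orthogonal group. It is not identically zero there, because the component contains a signed permutation matrix at which that minor is $\pm1$. Generic matrices are therefore dense in the group. For a full pattern, $Q(S)$ is open.
\end{proof}

\begin{proposition}\label{prop:alt}
Let $U$ be a generic orthogonal matrix of order $\ell$, and let $\sigma,\tau\in\{\pm1\}^\ell$. There is exactly one sign $\varepsilon=\varepsilon_U(\sigma,\tau)$ such that
\[
\varepsilon Ux\in Q(\tau)\quad\text{for some }x\in Q(\sigma).
\]
Moreover, $\varepsilon_U(-\sigma,\tau)=-\varepsilon_U(\sigma,\tau)$.
\end{proposition}

\begin{proof}
Consider the program
\begin{equation}\tag{BORD}\label{bord}
\max_{x\in Q(\sigma),\ y\in Q(\tau)}\quad
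\sum_j\log(\sigma_jx_j)+\sum_i\log(\tau_iy_i)-\tfrac12\norm{Ux+y}^2.
\end{equation}
Let $\mathcal C$ be the closure of $Q(\sigma)\times Q(\tau)$, and let $\mathcal L=\{(x,-Ux):x\in\RR^\ell\}$.

Suppose first that $\mathcal L\cap\mathcal C=\{0\}$. By compactness, $\norm{Ux+y}\ge c\norm{(x,y)}$ on $\mathcal C$ for some $c>0$. The objective therefore tends to $-\infty$ at infinity and at the boundary of $\mathcal C$, so \eqref{bord} has a maximizer. Its gradient vanishes there:
\[
x^{\circ-1}=U^\top(Ux+y),\qquad y^{\circ-1}=Ux+y.
\]
Hence $Ux^{\circ-1}=y^{\circ-1}$. Taking reciprocals preserves signs, so $\varepsilon=+1$ works.

Otherwise, let $z$ be a nonzero point of $\mathcal L\cap\mathcal C$. The projection of $\mathcal L$ onto any $\ell$ of the $2\ell$ coordinates is an isomorphism, since its determinant is, up to sign, either $1$ or a minor of $U$. Thus $z$ has at most $\ell-1$ zero coordinates. For the same reason, some $z'\in\mathcal L$ has the signs prescribed by $(\sigma,\tau)$ on those coordinates. For small $t>0$, the point $z+tz'$ lies in $\mathcal L\cap(Q(\sigma)\times Q(\tau))$. So $\varepsilon=-1$ works.

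If both signs worked, with vectors $x$ and $x'$, then $x^\top x'>0$ and $(Ux)^\top Ux'<0$. This is impossible for orthogonal $U$. The last assertion follows on replacing $x$ by $-x$.
\end{proof}

\begin{proposition}\label{prop:border}
Let $U\in Q(S)$ be a generic orthogonal matrix of order $\ell$. For all $\sigma,\tau\in\{\pm1\}^\ell$,
\[
\begin{pmatrix}S&\tau\\ \sigma^\top&-\varepsilon_U(\sigma,\tau)\end{pmatrix}\in\PO_{\ell+1}.
\]
\end{proposition}

\begin{proof}
Take $\varepsilon$ and a unit vector $x$ as in Proposition~\ref{prop:alt}. With $c=\cos\theta$ and $s=\sin\theta$, form
\[
\begin{pmatrix}U&0\\0&1\end{pmatrix}
\begin{pmatrix}I-(1-c)xx^\top&sx\\ sx^\top&-c\end{pmatrix}
\begin{pmatrix}I&0\\0&\varepsilon\end{pmatrix}
=
\begin{pmatrix}U-(1-c)Uxx^\top&s\varepsilon Ux\\ sx^\top&-\varepsilon c\end{pmatrix}.
\]
The middle factor is a reflection, so the product is orthogonal. For small $\theta>0$ it has the required signs.
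\end{proof}

\begin{corollary}\label{cor:diag}
Let $S$ be a full $n\times n$ pattern whose leading $\ell\times\ell$ submatrix allows orthogonality. (This always holds for $\ell=1$.) Then some full pattern in $\PO_n$ agrees with $S$ except possibly at the positions $(i,i)$ with $i>\ell$. In particular, every full pattern satisfies $n-\delta(S)\ge\omega(S)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:generic} and Proposition~\ref{prop:border} alternately, $n-\ell$ times each. For the last assertion, first permute rows and columns to put a largest submatrix that allows orthogonality in the leading position.
\end{proof}

\section{Main results}\label{sec:main}

In the programs above, the primal and dual solutions share a sign pattern because their entries are reciprocal, even though their magnitudes may be very different. Reciprocal entries also appear in the next construction, which makes a matrix and its inverse transpose share a sign pattern.

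\begin{definition}
A matrix $H\in\{\pm1\}^{m\times k}$ is a \emph{double antichain} if both of the following hold.
\begin{enumerate}
\item For every ordered pair of distinct rows $i,j$, some column $p$ has $H_{ip}=+1$ and $H_{jp}=-1$.
\item For every ordered pair of distinct columns $p,q$, some row $i$ has $H_{ip}=+1$ and $H_{iq}=-1$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reciprocal}
If $H\in\{\pm1\}^{m\times k}$ is a double antichain, then
\[
S_H:=\begin{pmatrix}J&H\\-H^\top&J\end{pmatrix}\in\TT_{m+k}.
\]
\end{proposition}

\begin{proof}
Fix $L>0$ with $L^2\ge\max(m,k)$. Let $V_{ip}=L$ where $H_{ip}=+1$, and $V_{ip}=-1/L$ where $H_{ip}=-1$. Let $Z=V^{\circ-1}$. Both $V$ and $Z$ belong to $Q(H)$.

For $i\ne j$, every term of $\sum_pV_{ip}/V_{jp}$ is at most $1$, and at least one term equals $-L^2$. The same holds for columns. Therefore
\begin{equation}\label{eq:negative}
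\begin{aligned}
(VZ^\top)_{ij}&=\sum_pV_{ip}/V_{jp}\le k-1-L^2<0&&(i\ne j),\\
(Z^\top V)_{qp}&=\sum_iV_{ip}/V_{iq}\le m-1-L^2<0&&(p\ne q).
\end{aligned}
\end{equation}
Put
\[
K=\begin{pmatrix}0&V\\-Z^\top&0\end{pmatrix},\qquad B=e^{tK}.
\]
Even powers of $K$ are block diagonal, and odd powers have zero diagonal blocks. Since $B^{-\top}=(e^{-tK})^\top$, we obtain
\begin{align*}
B&=\begin{pmatrix}
I-\frac{t^2}2VZ^\top+O(t^4)&tV+O(t^3)\\[2pt]
-tZ^\top+O(t^3)&I-\frac{t^2}2Z^\top V+O(t^4)
\end{pmatrix},\\[4pt]
B^{-\top}&=\begin{pmatrix}
I-\frac{t^2}2ZV^\top+O(t^4)&tZ+O(t^3)\\[2pt]
-tV^\top+O(t^3)&I-\frac{t^2}2V^\top Z+O(t^4)
\end{pmatrix}.
\end{align*}
By \eqref{eq:negative}, both matrices belong to $Q(S_H)$ for all small $t>0$.
\end{proof}

The point of this construction is that $m$ may be exponentially larger than $k$. If $Z$ had to equal $V$, then \eqref{eq:negative} would require $m$ pairwise obtuse vectors in $\RR^k$, forcing $m\le k+1$.

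\subsection{Rank of optimal solutions}

A large positive block limits the multiplicity of the top singular value. By Proposition~\ref{prop:dual}, it therefore limits the rank of the solution of \eqref{reg} for every choice of weights.

\begin{proposition}[cf.\ \cite{jwp}]\label{prop:barrier}
Suppose that $X\in\RR^{n\times n}$ has a positive $r\times s$ submatrix, where $r,s\ge1$. Then the top singular value of $X$ has multiplicity at most $2n-r-s+1$. In particular, if $X$ is orthogonal then $r+s\le n+1$.
\end{proposition}

\begin{proof}
Scale $X$ so that $\norm X=1$, and let $d$ be the multiplicity. Let $P$ be the positive submatrix, with row set $R$ and column set $C$. Consider the vectors $v$ such that $X^\top Xv=v$, $v$ vanishes outside $C$, and $Xv$ vanishes outside $R$. They form a space of dimension at least $d-(n-s)-(n-r)$.

Each such $v$ satisfies $P^\top Pv_C=v_C$. The matrix $P^\top P$ is positive and has norm at most $1$. By Perron's theorem, its eigenspace for the eigenvalue $1$ has dimension at most one. Hence $d-(n-s)-(n-r)\le1$.
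\end{proof}

\begin{corollary}\label{cor:barrier}
Let $H\in\{\pm1\}^{m\times k}$ and $n=m+k$. Then each of $\omega(S_H)$, $\mu(S_H)$ and $n-\delta(S_H)$ is at most $2k+1$. In particular, $S_H\notin\PO_n$ when $m\ge k+2$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:barrier} with $r=s=m$ gives $\mu(S_H)\le2k+1$. Corollary~\ref{cor:omega-mu} gives the same bound for $\omega(S_H)$.

Write $\delta=\delta(S_H)$. If $\delta\ge m$, then $n-\delta\le k$. Otherwise, a nearest pattern in $\PO_n$ still contains a positive $(m-\delta)\times m$ submatrix. Then $2m-\delta\le n+1$, which rearranges to $n-\delta\le2k+1$.
\end{proof}

\subsection{Counterexamples of every order from ten}

We can now answer the question of Eschenbach, Hall, Harrell and Li.

\begin{theorem}\label{thm:main}
For every $n\ge10$, the set $\TT_n\setminus\PO_n$ contains at least $2^{(n-10)^2}$ full patterns. In particular, $\TT_n\ne\PO_n$.
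\end{theorem}

\begin{proof}
Let $H$ be the $6\times4$ matrix whose rows are the vectors with two entries $+1$ and two entries $-1$. No two-element set contains another, and for $p\ne q$ some two-element set contains $p$ but not $q$. So $H$ is a double antichain. Proposition~\ref{prop:reciprocal} and Corollary~\ref{cor:barrier} give $S_H\in\TT_{10}\setminus\PO_{10}$. This proves the case $n=10$.

Now let $n>10$, and put $N=n-9$. Choose $B$ with $B,B^{-\top}\in Q(S_H)$. Permute its columns so that one of the six columns of the positive $6\times6$ block comes last. The columns of $B^{-\top}$ undergo the same permutation. Write $B=(B'\ \ b)$ and $B^{-\top}=(C'\ \ c)$, where $b$ and $c$ are the last columns.

Consider a full $N\times N$ pattern whose first row is positive, and choose the $(N-1)^2$ off-diagonal signs in its other rows arbitrarily. Corollary~\ref{cor:diag} with $\ell=1$ provides an orthogonal matrix $G$, without zero entries, that has all these signs. Let $g^\top$ be its first row and $G'$ the remaining rows. Define $E=(B\oplus I_{N-1})(I_9\oplus G)$. Then
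\[
E=\begin{pmatrix}B'&bg^\top\\0&G'\end{pmatrix},\qquad
E^{-\top}=\begin{pmatrix}C'&cg^\top\\0&G'\end{pmatrix}.
\]
These matrices have the same sign pattern, and their only zeros are in the displayed zero block.

To fill that block, let $\Omega=\sum_{i>10}(e_ie_1^\top-e_1e_i^\top)$. The matrix $e^{t\Omega}$ is orthogonal, so
\[
(e^{t\Omega}E)^{-\top}=e^{t\Omega}E^{-\top}.
\]
For $i>10$ and $j\le9$, the $(i,j)$ entries of $e^{t\Omega}E$ and $e^{t\Omega}E^{-\top}$ are $tB'_{1j}+O(t^2)$ and $tC'_{1j}+O(t^2)$. For small $t>0$ these are nonzero with equal signs, and all other entries keep their signs. We obtain a full pattern in $\TT_n$.

The first six rows of this pattern are positive on $5+N=n-4$ common columns. Since $6+(n-4)>n+1$, Proposition~\ref{prop:barrier} shows that the pattern is not in $\PO_n$. Finally, different choices of the $(N-1)^2$ signs in $G'$ give different patterns.
\end{proof}

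\subsection{Distance from orthogonality}

Taking $k$ as small as possible in Proposition~\ref{prop:reciprocal} gives patterns that are very far from allowing orthogonality. The duality of Section~\ref{sec:dual} shows that no full pattern in $\TT_n$ is much farther.

\begin{theorem}\label{thm:gap}
Let $f$ be any one of the functions $\omega$, $\mu$ and $n-\delta$. Then, for $n\ge2$,
\[
\log_2n\ \le\ \min_{S\in\TT_n,\ S\text{ full}}f(S)\ \le\ 2\log_2n+\log_2\log_2n+O(1).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $S\in\TT_n$ be full. By Corollaries~\ref{cor:omega-mu} and~\ref{cor:diag}, it suffices to bound $\ell=\omega(S)$.

No two rows of $S$ are equal or opposite. Indeed, for $i\ne j$, row $i$ of $B$ is orthogonal to row $j$ of $B^{-\top}$, so their entrywise products must take both signs.

Fix an $\ell\times\ell$ submatrix of $S$ with a generic orthogonal realization $U$. For a row $a$ outside this submatrix, let $\sigma_a$ be its restriction to the $\ell$ chosen columns. For a column $b$ outside it, let $\tau_b$ be its restriction to the $\ell$ chosen rows. If $S_{ab}=-\varepsilon_U(\sigma_a,\tau_b)$, then Proposition~\ref{prop:border} gives a larger submatrix that allows orthogonality. By the maximality of $\ell$,
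\[
S_{ab}=\varepsilon_U(\sigma_a,\tau_b)\qquad\text{for all outside rows $a$ and outside columns $b$.}
\]
Thus $\sigma_a$ determines the whole of row $a$. Since $\varepsilon_U$ is odd in its first argument, opposite restrictions give opposite rows. The $n-\ell$ vectors $\sigma_a$ are therefore distinct up to sign. It follows that
\[
n\le\ell+2^{\ell-1}\le2^\ell.
\]

\emph{Upper bound.} We may assume that $n$ is large. Let $k$ be the least integer with $\binom{k}{\lfloor k/2\rfloor}\ge n$. By Stirling's formula,
\[
k=\log_2n+\tfrac12\log_2\log_2n+O(1).
\]
Put $h=\lfloor k/2\rfloor$ and $m=n-k$, so that $k\le m\le\binom kh$. Choose $m$ distinct $h$-element subsets of $\mathbb Z/k\mathbb Z$, including the $k$ cyclic intervals of length $h$. Let $H_{ip}=+1$ if the $i$th set contains $p$, and $H_{ip}=-1$ otherwise.

No chosen set contains another. The interval starting at $p$ and the interval ending at $p$ meet only in $p$, so for each $q\ne p$ one of them omits $q$. Hence $H$ is a double antichain. By Proposition~\ref{prop:reciprocal} and Corollary~\ref{cor:barrier}, the full pattern $S_H$ belongs to $\TT_n$ and satisfies $f(S_H)\le2k+1$.
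\end{proof}

\begin{remark}
A positive square block in a pattern of $\PO_n$ has order at most $(n+1)/2$. Among full patterns in $\TT_n$, the largest possible order is $n-(1+o(1))\log_2n$. The construction above attains this value. Conversely, the $m$ rows through a positive $m\times m$ block must be distinct on the other $n-m$ columns, so $m\le2^{n-m}$.
\end{remark}

\section{An explicit example}\label{sec:example}

The matrices in Proposition~\ref{prop:reciprocal} depend on a small parameter. In order $10$, the same reciprocal border also gives a symmetric counterexample with small integer entries:
\[
M=\left(\begin{array}{rrrrrr|rrrr}
22&12&2&2&2&2&16&16&-4&-4\\
12&22&2&2&2&2&-4&-4&16&16\\
2&2&22&12&2&2&16&-4&16&-4\\
2&2&12&22&2&2&-4&16&-4&16\\
2&2&2&2&22&12&16&-4&-4&16\\
2&2&2&2&12&22&-4&16&16&-4\\ \hline
16&-4&16&-4&16&-4&3&13&13&13\\
16&-4&-4&16&-4&16&13&3&13&13\\
-4&16&16&-4&-4&16&13&13&3&13\\
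-4&16&-4&16&16&-4&13&13&13&3
\end{array}\right).
\]

\begin{proposition}
The matrix $900M^{-1}$ is obtained from $M$ by replacing each entry $x$ of the two off-diagonal blocks by $64/x$. Hence $M$ and $M^{-\top}$ have the same sign pattern. No orthogonal matrix has this sign pattern.
\end{proposition}

\begin{proof}
Let $H$ be the sign pattern of the upper right block, and put $G=HH^\top$. The rows and columns of $H$ sum to zero, and $H^\top H=8I-2J$. Hence $GH=8H$ and $G^2=8G$. Define
\[
M_\pm=\begin{pmatrix}A&10H\pm6J\\10H^\top\pm6J&D\end{pmatrix},
\qquad A=30I-\tfrac52G+2J,\qquad D=13J-10I.
\]
Then $M_+=M$, and $M_-$ is the matrix described in the statement. We have $AH=10H$ and $HD=-10H$, and all row sums of $A$ and $D$ equal $42$. The four blocks of $M_+M_-$ are therefore
\begin{align*}
(1,1):&\quad(900I-100G+144J)+(100G-144J)=900I,\\
(1,2):&\quad(100H-252J)+(-100H+252J)=0,\\
(2,1):&\quad(100H^\top+252J)+(-100H^\top-252J)=0,\\
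(2,2):&\quad(800I-416J)+(100I+416J)=900I.
\end{align*}

Suppose that an orthogonal matrix had this sign pattern. Its first six rows would have positive inner products on the first six columns. Their restrictions to the last four columns would then be six vectors in $\RR^4$ with pairwise negative inner products. But $\RR^d$ contains at most $d+1$ such vectors.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A matrix and its inverse transpose can share a sign pattern that no orthogonal matrix has. In the worst case the pattern is almost as far from $\PO_n$ as any full pattern can be: it needs $n-\Theta(\log n)$ sign changes, while $n-1$ always suffice. Reciprocal entries enter on both sides of this estimate. They produce the counterexamples, and through \eqref{bord} they determine the corner sign with which an orthogonal matrix can be extended.

Two points are not settled here. We do not know whether $10$ is the least order in which the two classes differ. Theorem~\ref{thm:gap} also leaves a factor of two in the coefficient of $\log_2n$. Our lower bound uses only that the rows are distinct up to sign, and it may be possible to improve it by using the rows and columns together.

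\appendix

\section{Derivation of the dual program}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Put $w=\sum_{i,j}W_{ij}$. Since $|Y_{ij}|\le\norm Y_*$, we have
\[
F_W(Y)\le w\log\norm Y_*-\norm Y_*.
\]
So the superlevel sets of $F_W$ are bounded. On a bounded set, $F_W$ tends to $-\infty$ as any entry tends to zero. The superlevel sets are therefore compact subsets of $Q(S)$. As $F_W$ is strictly concave, it has a unique maximizer $Y^*$.

A point $Y\in Q(S)$ is optimal exactly when $X=W\circ Y^{\circ-1}$ is a subgradient of the nuclear norm at $Y$. This means that
\begin{equation}\label{eq:kkt}
\norm X\le1,\qquad \langle X,Y\rangle=\norm Y_*.
\end{equation}
Thus $X^*$ is feasible for \eqref{dreg}, and $\norm{Y^*}_*=\langle X^*,Y^*\rangle=w$. For any feasible $X$, the inequality $\log u\le u-1$ gives
\[
\sum_{i,j}W_{ij}\log\frac{X_{ij}}{X^*_{ij}}\le\langle X,Y^*\rangle-w\le\norm{Y^*}_*-w=0.
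\]
This proves the first assertion.

Write $Y^*=\sum_{a=1}^rs_au_av_a^\top$ in singular value form, with $r=\rank Y^*$ and all $s_a>0$. By \eqref{eq:kkt},
\[
\sum_as_a\,u_a^\top X^*v_a=\sum_as_a.
\]
Since $\norm{X^*}\le1$, this forces $X^*v_a=u_a$ for every $a$. So $X^*$ is an isometry on a subspace of dimension $r$, which proves the second assertion.

For the third, if $U\in Q(S)$ is orthogonal and $W=U\circ U$, then $X=Y=U$ satisfies \eqref{eq:kkt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omega-mu}]
Let $\ell=\omega(S)$. After permuting rows and columns, let $U$ be an orthogonal realization of the leading $\ell\times\ell$ block. Let $F_0$ be the objective of \eqref{reg} for this block, with weights $U\circ U$. Its unique maximizer is $U$.

For $0<t\le1$, give the whole pattern the weights $U\circ U$ on the block and $t$ elsewhere. Let $F_t$ be the resulting objective, $Y_t$ its maximizer, and $Y_t'$ the leading block of $Y_t$. By Proposition~\ref{prop:dual},
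\[
\norm{Y_t}_*\le\ell+tn^2\le2n^2,
\]
so every entry of $Y_t$ is at most $2n^2$ in absolute value. Also $\norm{Y_t'}_*\le\norm{Y_t}_*$. Hence
\[
F_t(Y_t)\le F_0(Y_t')+tn^2\log(2n^2).
\]

Let $Z_t$ equal $U$ on the block and $tS$ elsewhere. Then $F_t(Y_t)\ge F_t(Z_t)$, and $F_t(Z_t)\to F_0(U)$ as $t\to0$ because $t\log t\to0$. It follows that $F_0(Y_t')\to F_0(U)$. Since $F_0$ has compact superlevel sets and a unique maximizer, $Y_t'\to U$. For small $t$ we conclude that $\ell\le\rank Y_t\le\mu(S)$.
\end{proof}

\end{document}
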